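# Universality of Classifier-Free Guidance: One Guided Distribution for Masked, Uniform and Gaussian Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Without guidance, masked, uniform and Gaussian diffusion all generate the data distribution. With classifier-free guidance (CFG), each generates a distribution of its own. We prove that these distributions coincide in high dimension when individual tokens are weak. For arbitrary data, vocabulary and bounded guidance schedule, changing the noise process on a set of positions moves the guided output by at most $C(1+I)^{3/4}(\sum_j\varepsilon_j^3)^{1/2}$ in total variation. Here $\varepsilon_j$ measures how far any context can move the law of token $j$, and $I$ is the information in the prompt. No mixing or unimodality is assumed. The schedules must agree in an explicit common time variable, and we show that this condition is necessary. For data of bounded density, with guidance stopped before the end, no weakness assumption is needed: all but a dimension-free number of tokens can change their noise. Finally, for prompts that specify an attribute, an explicit increasing schedule samples the tilted distribution in the limit, and no constant or decreasing schedule does.

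## 1 Introduction

Diffusion models corrupt a token sequence by masking, by random replacement, or by adding Gaussian noise to an embedding. CFG (Ho & Salimans, 2021) is used with all three, and it has several discrete versions (Nisonoff et al., 2024; Schiff et al., 2024).

Time-dependent guidance strengths were developed for Gaussian diffusion (Kynkäänniemi et al., 2024; Wang et al., 2024). Rojas et al. (2025) asked whether such schedules are also effective for masked diffusion. They analyzed one and two tokens, proposed normalizing the guided rates, and found experimentally that increasing schedules perform best. They left the theory of higher dimensions and of uniform diffusion open.

The obstacle is that a guided sampler generally does not reverse the corruption of any fixed distribution. Already for two tokens, its output differs from the tilted distribution that motivates it (He et al., 2025). The output depends on how information is revealed along the way, so conclusions about one noise process need not apply to another. This leads to two questions:

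- When do different noise processes and guidance mechanisms generate the same distribution?
- Which schedule for one process corresponds to a given schedule for another?

Our contributions are as follows.

- **Universality.** We bound the total variation between the complete outputs of two guided samplers, in every dimension (Theorem 1). The bound covers normalized and unnormalized masked guidance, uniform diffusion and Gaussian diffusion.
- **A dictionary for schedules.** Schedules that agree in a common time variable are equivalent, and schedules that disagree in it are not (Theorem 2).
- **Low-dimensional exceptions.** For data of bounded density, only a bounded number of tokens can distinguish between noise processes (Theorem 3).
- **Increasing schedules.** We compute the common output for attribute prompts, and show that constant and decreasing schedules cannot reach the tilted distribution (Theorem 4).

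## 2 Preliminaries

The state space is $[M]^d$. We fix a product distribution $u=u_1\otimes\dots\otimes u_d$, a **target** $p$ and a **guide** $q$, all with full support. Write $f=p/u$ and $g=q/u$. Time runs in the direction of generation, from noise at $0$ to data at $1$.

### 2.1 Diffusion via posterior martingales

A **noise process** for position $i$ consists of a token $X_i\sim u_i$ and $\sigma$-fields $\mathcal G_{i,0}\subset\dots\subset\mathcal G_{i,N}$. The field $\mathcal G_{i,k}$ holds the observations up to level $k$. We require that $\mathcal G_{i,0}$ be independent of $X_i$ and that $\mathcal G_{i,N}$ determine $X_i$. The posterior
$$m_{i,k}=\mathrm{Law}(X_i\mid\mathcal G_{i,k})$$
is a martingale in the simplex. This is the viewpoint of localization schemes (Chen & Eldan, 2022).

Let $U$ be the law under which the positions are independent. Under $f(X)U$, the sequence $X$ has law $p$ and its tokens are corrupted independently. This is the usual diffusion model for $p$.

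Generation proceeds in $N$ sweeps. Each sweep advances positions $1,\dots,d$ by one level, one at a time. We number these steps by $n$ and write $\mathcal F_n$ for everything observed after step $n$. Set
$$f_n=\mathbb E_U[f(X)\mid\mathcal F_n],\qquad g_n=\mathbb E_U[g(X)\mid \mathcal F_n].$$

### 2.2 Classifier-free guidance

Let $K_n^p$ and $K_n^q$ be the conditional laws of step $n$ under $fU$ and $gU$. The guided sampler draws $\mathcal F_0$ from $U$ and then draws step $n$ from
$$K_n\propto (K_n^p)^{w_n}(K_n^q)^{1-w_n}.$$
The strength $w_n\in[1,W]$ depends only on the sweep. With $\gamma_n=w_n-1$, the guided path law is $P=D\,U$, where
$$D=\prod_n\rho_n,\qquad \rho_n=\frac{e^{\Phi_n}}{\mathbb E_U[e^{\Phi_n}\mid\mathcal F_{n-1}]},\qquad \Phi_n=w_n\log\frac{f_n}{f_{n-1}}-\gamma_n\log\frac{g_n}{g_{n-1}}.\tag{1}$$
The **output** $\nu$ is the law of $X$ under $P$. If $w\equiv1$, then $\nu=p$ for every noise process. The **tilted distribution** is $p^{(\lambda)}\propto p^\lambda q^{1-\lambda}$.

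### 2.3 Guidance for discrete diffusion models

Formula (1) contains the standard mechanisms.

**Unlocking and Simple Guidance.** Let the observation be the token or a mask. Then (1) is the transition rule of Schiff et al. (2024). As the levels are refined, it becomes the continuous-time chain of Nisonoff et al. (2024). The same construction gives their guidance for uniform diffusion.

**Normalized guidance.** Use masking again, but include in $\mathcal G_{i,0}$ the level at which token $i$ will be revealed. Guidance then cannot alter the reveal times, and a revealed token has law
$$\mathrm{softmax}\big(w\log p(\cdot\mid\text{context})+(1-w)\log q(\cdot\mid\text{context})\big).$$
This is the masked sampler of Rojas et al. (2025), in the random-order form of Ou et al. (2024). Normalization is therefore itself a change of noise process.

**Gaussian diffusion.** With Gaussian observations, refining the levels gives the reverse-time SDE with the usual CFG score.

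Our comparison bounds do not depend on $N$, so they also hold in these continuous-time limits.

### 2.4 Dynamic guidance schedules

Two noise processes for position $i$ are **matched** if $\mathbb E[m_{i,k}m_{i,k}^\top]$ is the same for both at every level $k$. A noise process has **clock** $0=t_0<\dots<t_N=1$ if
$$\mathbb E[m_{i,k}m_{i,k}^\top]=(1-t_k)\,u_iu_i^\top+t_k\,\mathrm{diag}(u_i).$$
Thus $t_k$ is the fraction of a token's variance that its own observation explains. Processes with the same clock are matched.

| Noise | Observation | Clock $t$ |
|---|---|---|
| Masked, either mechanism | $X_i$ with probability $\alpha$, otherwise a mask | $\alpha$ |
| Uniform | $X_i$ with probability $\alpha$, otherwise a fresh draw from $u_i$ | $\alpha^2$ |
| Gaussian, $u_i$ uniform | $\sqrt s\,e_{X_i}+\mathcal N(0,\mathrm{Id})$ | $1-\mathrm{mmse}(s)/\mathrm{mmse}(0)$ |

*Table 1: Clocks of the standard processes. Here $\mathrm{mmse}(s)=\mathbb E|e_{X_i}-m_i|^2$.*

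The first two rows are direct computations, and the third follows from permutation symmetry. A **schedule** $w:[0,1]\to[1,W]$ prescribes strength $w(t_k)$ for the sweep from $t_k$ to $t_{k+1}$.

## 3 Methodology

We state the universality theorem in Section 3.1 and its converse in Section 3.2. Section 3.3 removes the weakness assumption for bounded densities, and Section 3.4 compares with earlier work. Proofs are in the appendices.

### 3.1 Universality of the guided distribution

Define the **influence** of position $j$ and the **prompt information** by
$$\varepsilon_j=\max_{x_{-j}=x'_{-j}}\max\Big\{\log\frac{f(x)}{f(x')},\ \log\frac{g(x)}{g(x')}\Big\},\qquad I=\max_x\log\frac{p(x)}{q(x)}.$$
In every context, the conditional law of token $j$ under $p$ or $q$ is within a factor $e^{\varepsilon_j}$ of $u_j$. For ordinary CFG, where $p=q(\cdot\mid c)$, Bayes' rule gives $I\le\log(1/q(c))$.

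**Theorem 1 (Universality).** *Let $p,q$ be arbitrary. Consider two guided samplers with the same strengths $w_n\in[1,W]$. Suppose their noise processes are matched on a set $\Lambda$ of positions and identical elsewhere. Then their outputs satisfy*
$$\mathrm{TV}(\nu,\nu')^2\le C_W\,(1+I)^{3/2}\sum_{j\in\Lambda}\varepsilon_j^3 .$$
*The constant depends only on $W$.*

Nothing is assumed about the positions outside $\Lambda$ or about the form of the dependence between tokens. The constant does not depend on the vocabulary or on the number of steps.

**Corollary 1.** *Let $p_0\le e^{I}q_0$ be any distributions on $[M]^d$. Obtain $p,q$ from them by keeping each token with probability $\xi\le1/2$ and otherwise resampling it uniformly. With $u$ uniform and a common clock and schedule, any two samplers in Table 1 have outputs within $C_W(1+I)^{3/4}(dM^3\xi^3)^{1/2}$ in total variation.*

Indeed, $p\le e^Iq$ and $\varepsilon_j\le\log(1+2M\xi)$. For fixed $M$ and $I$, the bound vanishes when $\xi=o(d^{-1/3})$. Such data can carry on the order of $d\xi^2$ nats of structure, which is unbounded. The structure may be multimodal, glassy or algebraic.

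The proof replaces the noise at one position at a time. The difficulty is that guidance feeds each token back into all later updates, and this feedback can be unstable. We control it without any contraction estimate. The sensitivity of $\log f_n$ to token $j$ is a martingale of size $O(\varepsilon_j)$ under the unguided law. Guidance can add to its quadratic variation only by making the prompt more likely, and the total gain available is $I$.

### 3.2 Transferring guidance schedules

Theorem 1 gives the dictionary
$$w_{\rm uniform}(\alpha)=w_{\rm masked}(\alpha^2),\qquad w_{\rm Gaussian}(s)=w_{\rm masked}\big(1-\mathrm{mmse}(s)/\mathrm{mmse}(0)\big).$$
For example, a linear ramp for masked diffusion corresponds to a quadratic ramp in the keep probability for uniform diffusion. No other dictionary is valid. For bits $x\in\{\pm1\}^d$, write $S(x)=d^{-1/2}\sum_ix_i$.

**Theorem 2 (Converse).** *Let $w,w'$ be schedules of bounded variation that differ on a set of positive measure. There are $\eta,c>0$ with the following property. Let $q=u$ be uniform on $\{\pm1\}^d$ and let $p\propto1+\eta\cos S$. For all large $d$ and all sufficiently fine clocks, the output of any sampler with schedule $w$ is at total variation at least $c$ from that of any sampler with schedule $w'$.*

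These data have $\varepsilon_j=O(d^{-1/2})$ and $I=O(1)$. So, on weak tokens, the schedule as a function of the clock is a complete invariant of the guided sampler.

### 3.3 Reduction to a bounded number of tokens

The influence $\varepsilon_j$ is a maximum over contexts and may be large at every position. For bounded densities this does not matter.

**Theorem 3 (Few exceptional tokens).** *Suppose $B^{-1}\le f,g\le B$ and $u_i(a)\ge B^{-1}$ for all $i,a$. Fix a clock, and a schedule of total variation at most $W$ that equals $1$ from some clock point $t_*\in(0,1)$ onward. For every $\theta\in(0,1)$ there is a set $J$ of at most $C\theta^{-C}$ positions with the following property. Any two samplers with this clock and schedule that use the same noise on $J$ have outputs within $\theta$ in total variation. The constant $C$ depends only on $B$, $W$ and $t_*$.*

In this class, guided masked diffusion in any dimension reduces to masked diffusion on a bounded number of tokens, coupled to any matched process on the rest. For uniform $u$, that process may be Gaussian.

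### 3.4 Comparison with earlier work

He et al. (2025) and Rojas et al. (2025) study the guided masked dynamics explicitly for $d\le2$. Zhou et al. (2026) give a first-order covariance formula for the effect of guidance, and a formula of the same kind appears in our proof of Theorem 2. Chandra et al. (2025) obtain Gaussian diffusion from discrete diffusion by replicating each token many times. Sahoo et al. (2025) relate uniform and Gaussian noise through an argmax. Chen & Wang (2026) separate the three families by their parallel complexity without guidance. We know of no earlier bound comparing their guided outputs.

Replacing coordinates one at a time is Lindeberg's method, as developed by Chatterjee (2006) and Mossel et al. (2010). Krzakala et al. (2016) use it to prove universality of mutual information over weak channels. Those results concern individual statistics, whereas Theorem 1 controls the whole law of a process with feedback. Our quadratic variation estimate is related to the pinning lemma (Montanari, 2008). Theorem 3 uses the standard split into influential and non-influential coordinates (O'Donnell, 2014).

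## 4 Examples

### 4.1 Effect of normalization

For the two masked mechanisms, only the influence of tokens on the prompt matters. Let $\kappa$ be the maximum of $|\log(p(x_i\mid x_A)/q(x_i\mid x_A))|$ over all $x$, $A$ and $i\notin A$.

**Proposition 1.** *For all $p,q$, the unnormalized and normalized masked samplers with the same clock and schedule satisfy $\mathrm{KL}(\nu_{\rm unnorm}\Vert\nu_{\rm norm})\le W^3\kappa^2I/2$.*

When $\kappa^2I$ is small, any benefit of normalization must therefore come from discretization or from score errors. Between masked and Gaussian noise, some weakness assumption on the data is necessary.

**Proposition 2.** *Let $d=1$, let $q=u$ be uniform, and let $p=(1+\varepsilon\phi)u$ with $|\phi|\le1$ and $\mathbb E_u\phi=0$. Take a constant $w>1$. In continuous time, the means of $\phi$ under the masked and Gaussian outputs differ by*
$$\tfrac16w(w-1)\,\varepsilon^2\,\mathbb E_u\phi^3+O(\varepsilon^3).$$

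For $M\ge3$ we can choose $\mathbb E_u\phi^3\neq0$. Hence the exponent $3$ in Theorem 1 cannot be replaced by any number above $4$. For $d$ independent copies with small $\varepsilon$, the two outputs become mutually singular when $d\varepsilon^4\to\infty$.

### 4.2 Study of guidance schedules

Let $q=u$ be uniform on $\{\pm1\}^d$. Consider a prompt stating that the attribute $S$ is near $a\neq0$:
$$p\propto F_d(S),\qquad F_d(s)=\exp\Big(-\frac{\min\{(s-a)^2,\log d\}}{2\sigma^2}\Big).$$
The truncation gives $\varepsilon_j=O(\sqrt{\log d/d})$, and $I=O(1)$.

**Theorem 4.** *Use any noise process with a clock. Let the mesh of the clock tend to zero, and then let $d\to\infty$.*

1. *For $\lambda>1$, the increasing schedule*
$$w(t)=\frac{\sigma^2+1-t}{\sigma^2/\lambda+1-t}$$
*gives $\mathrm{TV}(\nu,p^{(\lambda)})\to0$.*
2. *If $w\ge1$ is nonincreasing and not almost everywhere $1$, then $\mathrm{TV}(\nu,p^{(\lambda)})$ stays bounded away from zero for every $\lambda>0$. The limiting variance of $S$ strictly exceeds that of the tilted distribution with the same limiting mean.*

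For these prompts, the preference for increasing schedules observed by Rojas et al. (2025) is a theorem, and it holds for all the noise processes at once. The limit is a linear guided SDE. Such equations have been solved in the continuous setting (Bradley & Nakkiran, 2024; Ventura et al., 2026).

## 5 Conclusions

On weak tokens, the guided output depends on the noise process only through its second moments. After an explicit change of time, statements about the output law therefore transfer between masked, uniform and Gaussian diffusion. Differences between their exact samplers must come from influential tokens, or from prompts whose information is large relative to $(\sum_j\varepsilon_j^3)^{-2/3}$.

**Limitations and future work.** The optimal exponent in Theorem 1 lies between $3$ and $4$, and we have not determined it. Text and images contain strongly predictable tokens, and our results do not claim that guided outputs agree on such data. We assume exact scores, re-evaluated after each update. Parallel decoding error, learned scores and deterministic samplers are not covered.

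## Appendix A. Notation and general results

We write $\Delta Y_n=Y_n-Y_{n-1}$. The symbol $\mathbb E_n$ denotes conditional expectation given $\mathcal F_{n-1}$ under the guided law in use. In Appendices A and B, the constants in $\lesssim$ depend only on $W$. For fixed $d$, the functions $f$ and $g$ are bounded above and away from zero, so we may differentiate under expectations.

We use two standard inequalities. For adapted $Y_n$ and $s\ge1$,
$$\Big\|\sum_n(Y_n-\mathbb E_nY_n)\Big\|_s\le C_s\Big\|\Big(\sum_nY_n^2\Big)^{1/2}\Big\|_s,\tag{2}$$
$$\Big\|\sum_n\mathbb E_n|Y_n|\Big\|_s\le s\Big\|\sum_n|Y_n|\Big\|_s.\tag{3}$$
Inequality (2) combines the Burkholder–Davis–Gundy (BDG) inequality with those of Stein (1970) for $s>1$ and Lépingle (1978) for $s=1$. Inequality (3) is from Burkholder et al. (1972).

Set $L_n=\log(f_n/g_n)$, so that $L_0=0$ and $L_n\le I$. Let $\alpha_n=\mathbb E_n\Delta L_n$ and $A=\sum_n\alpha_n$.

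**Lemma A.1.** *The following hold.*

1. *Both $\mathrm{KL}(K_n\Vert K_n^p)$ and $\mathrm{KL}(K_n\Vert K_n^q)$ are at most $W\alpha_n$.*
2. *$\|A\|_{L^2(P)}\le2I+3$.*
3. *$\log D\le\log f(X)+\sum_n\gamma_n\Delta L_n$.*

*Proof.* Let $\chi(s)=\log\mathbb E_{K_n^p}e^{s\Delta L_n}$. This function is convex, with $\chi(-1)=\chi(0)=0$. Hence $\chi(\gamma_n)\ge0$ and $\chi(\gamma_n)\ge\chi(\gamma_n-1)$. We have
$$K_n=e^{\gamma_n\Delta L_n-\chi(\gamma_n)}K_n^p=e^{w_n\Delta L_n-\chi(\gamma_n)}K_n^q.$$
This gives statements 1 and 3, and shows that $\alpha_n\ge0$.

It also gives $\mathbb E_ne^{-\Delta L_n}=e^{\chi(\gamma_n-1)-\chi(\gamma_n)}\le1$. So $e^{-L_n}$ is a supermartingale, and $P(\max_n(-L_n)\ge s)\le e^{-s}$. Thus $Y=I+\max_n(-L_n)$ satisfies $\|Y\|_2\le I+\sqrt2$.

Since $\mathbb E_n\sum_{l\ge n}\alpha_l\le I-L_{n-1}\le Y$, we get
$$\mathbb EA^2\le2\,\mathbb E\sum_n\alpha_n\sum_{l\ge n}\alpha_l\le2\,\mathbb E[AY].$$
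Cauchy–Schwarz proves statement 2. ∎

## Appendix B. Proof of universality

Fix a position $j$, and let $E_j$ average $x_j$ under $u_j$. For $z\in[0,1]$, damp this position by setting
$$f^z=(1-z)E_jf+zf,\qquad g^z=(1-z)E_jg+zg.$$
These are positive densities with $f^z\le e^Ig^z$. Let $D_z$, $P_z$ and $\nu_z$ be the density (1), the path law and the output for this pair.

Put $T_r=\partial_z^rD_z/D_z$ and
$$\beta_j=\sup\ \mathbb E_{P_z}|T_r|^{3/r}.$$
The supremum is over $r\in\{1,2,3\}$, $z\in[0,1]$, and all **hybrid** samplers. A hybrid uses, at each position, one of the two noise processes being compared.

### B.1 Changing one position at a time

**Lemma B.1.** *Let two hybrids differ only at $j$, with outputs $\nu_z$ and $\nu_z'$. At $z=0$:*

1. *$\nu_0=\nu_0'$, and this law is the product of $u_j$ with a law of $x_{-j}$;*
2. *$\partial_z\nu_z=\partial_z\nu'_z$;*
3. *$\sum_{x_j}\partial_z^2\nu_z(x)=\sum_{x_j}\partial_z^2\nu'_z(x)$ for every $x_{-j}$.*

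*Proof.* Condition under $U$ on all the information at the other positions, and write $y_k=m_{j,k}-u_j$. By independence, $f_n^z$ and $g^z_n$ are affine functions of $zy_k$, where $k$ is the current level of $j$. Their coefficients depend only on the other positions.

At a step of a position $i\ne j$, the normalizer in (1) integrates only over position $i$. So $\rho_n$ is a smooth function of $zy_k$, and it is the same function for both hybrids.

At a step of position $j$, we have $e^{\Phi_n}=1+zQ_1+z^2Q_2+O(z^3)$. Here $Q_1$ is a linear form in $y_{k+1}-y_k$, and $Q_2$ is a quadratic form in $(y_k,y_{k+1})$. Both forms are the same for the two hybrids. Since $y_k$ is a martingale,
$$\rho_n=1+zQ_1+z^2\big(Q_2-\mathbb E_U[Q_2\mid\mathcal F_{n-1}]\big)+O(z^3).$$

Multiplying over the steps gives $D_z=D_0(1+zR_1+z^2R_2+O(z^3))$, with the following properties.

- $D_0$ does not involve position $j$.
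- $R_1$ is a linear form in $(y_k)_k$.
- $R_2$ is a quadratic form in $(y_k)_k$, minus conditional expectations of such forms.

Statement 1 follows. For the others, the martingale property gives
$$\mathbb E[m_{j,k}\mathbf 1\{X_j=a\}]=\mathbb E[m_{j,k}\,m_{j,k}(a)],\qquad \mathbb E[y_ky_l^\top]=\mathbb E[y_ky_k^\top]\quad(k\le l).$$
These quantities agree for matched noises. The first identity proves statement 2. The second, with the tower property, proves statement 3. ∎

**Lemma B.2.** $\mathrm{TV}(\nu,\nu')^2\lesssim\sum_{j\in\Lambda}\beta_j$.

*Proof.* Let $\nu^*$ be the output of the first sampler, and define
$$\Psi(\mu)=\sum_x\frac{(\mu(x)-\nu^*(x))^2}{\mu(x)+\nu^*(x)}.$$
By Cauchy–Schwarz, $\|\mu-\nu^*\|_1^2\le2\Psi(\mu)$ for every probability vector $\mu$. The function $\Psi$ is convex, and its gradient is
$$G(\mu,\nu^*)=1-\frac{4(\nu^*)^2}{(\mu+\nu^*)^2}\in[-3,1].$$

Change the noise at the positions of $\Lambda$ one by one. Let $\mu$ and $\mu'$ be the outputs before and after the change at $j$. It suffices to show $\Psi(\mu')-\Psi(\mu)\lesssim\beta_j$. Convexity gives
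$$\Psi(\mu')-\Psi(\mu)\le\sum_xG(\mu',\nu^*)(\mu'-\mu).$$

By Taylor's formula and Lemma B.1,
$$\mu'-\mu=e+b,\qquad e=\tfrac12\,\partial_z^2(\mu_z'-\mu_z)\big|_{z=0},\qquad\|b\|_1\le\beta_j/3,$$
and $\sum_{x_j}e(x)=0$. The term $b$ contributes at most $\beta_j$.

Both $\mu_0$ and $\nu_0^*$ have the factor $u_j(x_j)$, so $G(\mu_0,\nu_0^*)$ does not depend on $x_j$. We may therefore subtract it in the term involving $e$. Hölder's inequality bounds that term by
$$\Big(\sum_x\mu_0\,\big|G(\mu',\nu^*)-G(\mu_0,\nu_0^*)\big|^3\Big)^{1/3}\Big(\sum_x\mu_0\,|e/\mu_0|^{3/2}\Big)^{2/3}.\tag{4}$$
For any hybrid, $\partial_z^r\mu_z/\mu_z=\mathbb E_{P_z}[T_r\mid X]$. By Jensen's inequality, the second factor in (4) is at most $\beta_j^{2/3}$.

For the first factor, fix $x$ and let $(s,t)$ and $(s_0,t_0)$ be the cube roots of $(\mu',\nu^*)$ and $(\mu_0,\nu_0^*)$. The function $G$ is a Lipschitz function of $s/(s+t)$, and
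$$\Big|\frac s{s+t}-\frac{s_0}{s_0+t_0}\Big|\le\frac{|s-s_0|+|t-t_0|}{s_0+t_0}.$$
Since $\mu_0\le(s_0+t_0)^3$, the first factor is $\lesssim\|s-s_0\|_{\ell^3}+\|t-t_0\|_{\ell^3}$. For any hybrid, Jensen's inequality gives
$$\|\partial_z\mu_z^{1/3}\|_{\ell^3}^3\le\tfrac1{27}\mathbb E_{P_z}|T_1|^3.$$
Integrating over $z$ and using $\mu_0'=\mu_0$ bounds the first factor by $C\beta_j^{1/3}$. ∎

### B.2 Controlling the feedback

Define
$$V_n=\partial_z\log f_n^z,\qquad\tilde V_n=\partial_z\log g^z_n,\qquad\delta_n=|\Delta V_n|+|\Delta\tilde V_n|,$$
and set
$$\Theta=\max_n(|V_n|+|\tilde V_n|)+\Big(\sum_n\delta_n^2\Big)^{1/2}.$$

**Lemma B.3.** *For $r=1,2,3$, we have $\mathbb E_{P_z}|T_r|^{3/r}\lesssim\mathbb E_{P_z}\Theta^3$.*

*Proof.* Since $f_n^z$ is affine in $z$,
$$\partial_z^r\log f_n^z=(-1)^{r-1}(r-1)!\,V_n^r,$$
and likewise for $g$. With $v_n=|V_{n-1}|+|\tilde V_{n-1}|$, the $z$-derivatives of $\Phi_n$ therefore satisfy
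$$|\Phi_n^{(r)}|\lesssim(v_n+\delta_n)^{r-1}\delta_n\lesssim\Theta^{r-1}\delta_n.$$

Differentiating the normalizers in (1) gives
$$\ell_r:=\partial_z^r\log D_z=\sum_n\big(\Phi_n^{(r)}-\mathbb E_n\Phi_n^{(r)}\big)-B_r,$$
where $B_1=0$ and
$$B_2=\sum_n\mathrm{Var}_n\Phi_n',\qquad B_3=\sum_n\Big[3\,\mathrm{Cov}_n(\Phi_n',\Phi_n'')+\mathbb E_n(\Phi_n'-\mathbb E_n\Phi_n')^3\Big].$$

By (2), the martingale part of $\ell_r$ has $L^{3/r}$ norm $\lesssim\|\Theta\|_3^r$. We also have
$$B_2\lesssim\sum_n\mathbb E_n\delta_n^2,\qquad|B_3|\lesssim\sum_n\mathbb E_n[(v_n+\delta_n)\delta_n^2].$$
By (3), $\|B_r\|_{3/r}\lesssim\|\Theta\|_3^r$. Hence $\|\ell_r\|_{3/r}\lesssim\|\Theta\|_3^r$.

Finally, $T_1=\ell_1$, $T_2=\ell_1^2+\ell_2$ and $T_3=\ell_1^3+3\ell_1\ell_2+\ell_3$. Hölder's inequality completes the proof. ∎

**Lemma B.4.** *If $\varepsilon=\varepsilon_j\le1$, then $\|\Theta\|_{L^4(P_z)}\lesssim\varepsilon\sqrt{1+I}$.*

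*Proof.* We apply Lemma A.1 to the damped pair. Pointwise, $|f-E_jf|\le(e^\varepsilon-1)f^z$. Therefore
$$V_n=\mathbb E_U[f-E_jf\mid\mathcal F_n]/f_n^z$$
satisfies $|V_n|\le2\varepsilon$. This formula also shows that $V_n$ is a martingale under $f^zU$.

Let $k,k^p$ be the densities of $K_n,K_n^p$ with respect to a common measure. By Lemma A.1,
$$\int(\sqrt k-\sqrt{k^p})^2\le\mathrm{KL}(K_n\Vert K_n^p)\le W\alpha_n.$$
Also, $|k-k^p|\le2\sqrt k\,|\sqrt k-\sqrt{k^p}|+(\sqrt k-\sqrt{k^p})^2$. Since $\Delta V_n$ has mean zero under $K_n^p$, Cauchy–Schwarz gives
$$|\mathbb E_n\Delta V_n|\le2\sqrt{W\alpha_n\,\mathbb E_n(\Delta V_n)^2}+4\varepsilon W\alpha_n.\tag{5}$$

Put $H=\sum_n(\Delta V_n)^2$ and $\bar H=\sum_n\mathbb E_n(\Delta V_n)^2$. Sum the identity $(\Delta V_n)^2=\Delta(V^2)_n-2V_{n-1}\Delta V_n$ over $n$, and apply (5). This yields
$$H\lesssim\varepsilon^2+\Big|\sum_nV_{n-1}(\Delta V_n-\mathbb E_n\Delta V_n)\Big|+\varepsilon\sqrt{A\bar H}+\varepsilon^2A.$$
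The martingale term has $L^2$ norm at most $2\varepsilon(\mathbb EH)^{1/2}$. By (3), $\|\bar H\|_2\le2\|H\|_2$, and by Lemma A.1, $\|A\|_2\lesssim1+I$. Taking $L^2$ norms,
$$\|H\|_2\lesssim\varepsilon^2(1+I)+\varepsilon\sqrt{(1+I)\|H\|_2}.$$
Hence $\|H\|_2\lesssim\varepsilon^2(1+I)$. The same argument, with $K_n^q$ in place of $K_n^p$, applies to $\tilde V$. ∎

**Proof of Theorem 1.** If some $\varepsilon_j>1$ with $j\in\Lambda$, the bound is trivial. Otherwise, Lemmas B.3 and B.4 give $\beta_j\lesssim(1+I)^{3/2}\varepsilon_j^3$, and Lemma B.2 concludes. ∎

## Appendix C. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Constants may depend on the schedules. Take $\eta$ small. Let $\psi=\cos S$ and $h=\cos(\theta S)$, and let $\psi_n,h_n$ be their martingales under $U$. Expanding (1) gives
$$\rho_n=1+\eta w_n\Delta\psi_n+O\big(\eta^2(|\Delta\psi_n|+\mathbb E_U[|\Delta\psi_n|\mid\mathcal F_{n-1}])\big).$$
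Telescoping $h_n$ under $P$, we obtain
$$\mathbb E_\nu h-\mathbb E_uh=\eta\,\mathbb E_P\sum_nw_n\mathbb E_U[\Delta\psi_n\Delta h_n\mid\mathcal F_{n-1}]+O(\eta^2\,\mathbb E_P\Xi),$$
where $\Xi=\sum_n\mathbb E_U[(\Delta\psi_n)^2+(\Delta h_n)^2\mid\mathcal F_{n-1}]$. By (3) and BDG, $\Xi$ is bounded in $L^2(U)$ by an absolute constant.

We have $|L_n|=O(\eta)$. Lemma A.1 and summation by parts give $D\le e^{O(\eta)}$, so $\|D-1\|_{L^2(U)}=O(\sqrt\eta)$. We may therefore replace $P$ by $U$ at a cost $O(\eta^{3/2})$:
$$\mathbb E_\nu h-\mathbb E_uh=\eta\sum_kw(t_k)\big(\Gamma_d(t_{k+1})-\Gamma_d(t_k)\big)+O(\eta^{3/2}).$$
Here $\Gamma_d(t)$ is the expected product of the two martingales when every position is at clock $t$.

Each bit has a posterior mean with expectation $0$ and second moment $t$. Expanding the cosines into exponentials gives
$$\Gamma_d(t)=\frac12\sum_\pm\Big(\cos\tfrac\theta{\sqrt d}\cos\tfrac1{\sqrt d}\pm t\sin\tfrac\theta{\sqrt d}\sin\tfrac1{\sqrt d}\Big)^d\longrightarrow e^{-(1+\theta^2)/2}\cosh(\theta t),$$
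uniformly in $t$. As $d\to\infty$ and the mesh tends to zero, the coefficient of $\eta$ thus converges to
$$e^{-(1+\theta^2)/2}\int_0^1w(t)\,\theta\sinh(\theta t)\,dt.$$

Suppose this limit were the same for $w$ and $w'$ at every $\theta$. Then $t(w-w')$ would be orthogonal to all polynomials in $t^2$, forcing $w=w'$ almost everywhere. So choose $\theta$ at which the limits differ, and then choose $\eta$ small. Since $|h|\le1$, the theorem follows. ∎

**Proof of Theorem 3.** Constants may now depend on $B$, $W$ and $t_*$.

*Removing the final phase.* Let $n_0$ be the step at which all positions reach $t_*$. Since $w_n=1$ afterwards,
$$D=f(X)\tilde D,\qquad\tilde D=f_{n_0}^{-1}\prod_{n\le n_0}\rho_n.$$
Thus $\nu=f\tilde\nu$, where $\tilde\nu$ is the $X$-marginal of $\tilde DU$ and has mass at most $B$. It suffices to compare the measures $\tilde\nu$.

Damp $\tilde D$ as in Appendix B. The extra factor $1/f^z_{n_0}$ is a smooth function of $zy_k$, so Lemma B.1 still holds. Lemma B.2 uses normalization only in its first Cauchy–Schwarz step, which now costs a factor $B$. The extra factor adds $O(|V_{n_0}|^r)$ to $\ell_r$, so Lemma B.3 still applies, with $\Theta$ restricted to $n\le n_0$.

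Lemma A.1 and summation by parts give $D_z\lesssim1$. Consequently
$$\mathrm{TV}(\nu,\nu')^2\lesssim\sum_{j\notin J}\sup\,\mathbb E_U\Theta^3,\tag{6}$$
where the supremum is over $z$ and hybrids.

*Bounding $\Theta$.* Let $Y_n=\mathbb E_U[f-E_jf\mid\mathcal F_n]$. This is a martingale bounded by $B$, and $V_n=Y_n/f_n^z$. Hence
$$|\Delta V_n|\lesssim|\Delta Y_n|+|Y_{n-1}|\,|\Delta f_n^z|.$$
The quadratic variation of the bounded martingale $f^z_n$ has bounded moments of all orders. Fix $r>1$. By the Hölder, BDG and Doob inequalities, the contribution of $f$ to $\mathbb E_U\Theta^3$ is at most
$$C_r\|Y_{n_0}\|_{3r}^3\le C_r'\big(\mathbb E_U|Y_{n_0}|^3\big)^{1/r}.\tag{7}$$

*Hypercontractivity.* Let $f=\sum_Af_A$ be the Efron–Stein decomposition under $u$, and similarly for $g$. Put $s=\sqrt{t_*}$ and
$$\iota_j=\sum_{A\ni j}s^{|A|}\big(\|f_A\|_2^2+\|g_A\|_2^2\big).$$
Then $\sum_j\iota_j\le2B^2\max_\ell\ell s^\ell\lesssim1$.

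By the definition of the clock, the variables $\mathbb E_U[f_A\mid\mathcal F_{n_0}]$ are orthogonal, with second moments $t_*^{|A|}\|f_A\|_2^2$. Split $Y_{n_0}=Y^{\le}+Y^{>}$ according to whether $|A|\le\ell$. Then $\mathbb E(Y^>)^2\le s^\ell\iota_j$.

Functions of degree at most $\ell$ satisfy $\|F\|_4\le C^\ell\|F\|_2$, where $C$ depends only on the smallest atom of the $u_i$ (O'Donnell, 2014, Chapter 10). With Jensen's inequality, this gives $\mathbb E|Y^{\le}|^3\le C^\ell\iota_j^{3/2}$ for a larger $C$.

Since $|Y_{n_0}|\le B$, we have $|Y_{n_0}|^3\lesssim(Y^>)^2+|Y^\le|^3$. For $\iota_j\le1$, take $\ell$ to be the integer part of a small multiple of $\log(1/\iota_j)$. This gives $\mathbb E_U|Y_{n_0}|^3\lesssim\iota_j^{1+c}$ for some $c>0$. The same holds for $g$.

*Conclusion.* Choose $r$ close to $1$ in (7). Then $\mathbb E_U\Theta^3\lesssim\iota_j^{1+c'}$ for some $c'>0$. For $\tau\le1$, let $J=\{j:\iota_j>\tau\}$. Then $|J|\lesssim1/\tau$, and (6) is $\lesssim\tau^{c'}$. Take $\tau$ to be a small multiple of $\theta^{2/c'}$. ∎

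## Appendix D. Proofs for the examples

**Proof of Proposition 1.** Consider a step at a masked position, and let
$$Z=\sum_ap(a\mid\text{context})^wq(a\mid\text{context})^{1-w}\ge1.$$
Given the visible history, the normalized sampler reveals the token with some probability $\pi$. The unnormalized sampler does so with probability $\pi'=\pi Z/(1-\pi+\pi Z)$. Both then draw the token from the same law. The relative entropy of this step is at most
$$(\pi'-\pi)\log Z\le\pi'(\log Z)^2.$$

Apply the proof of Lemma A.1 to the token law. Its function $\chi$ satisfies $\chi''\le\kappa^2$ and $\chi(-1)=\chi(0)=0$, so $\log Z=\chi(w-1)\le W^2\kappa^2/2$. Nonnegativity of relative entropy gives $\pi'\log Z\le W\alpha_n$, with $\alpha_n$ computed for the unnormalized sampler. Since $\mathbb E\sum_n\alpha_n\le I$, the chain rule proves the claim. ∎

**Proof of Proposition 2.** The masked output is $p^{(w)}$ (Rojas et al., 2025). Its mean of $\phi$ is $\mathbb E_u[\phi(1+\varepsilon\phi)^w]+O(\varepsilon^3)$.

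Under Gaussian noise, $\phi_t=\mathbb E_U[\phi(X)\mid\mathcal F_t]$ is a bounded continuous martingale. By the Girsanov and Itô formulas, the guided path density is
$$(1+\varepsilon\phi_1)^w\exp\Big(-\frac{w(w-1)\varepsilon^2}2\int_0^1\frac{d\langle\phi\rangle_t}{(1+\varepsilon\phi_t)^2}\Big).$$
All moments of $\langle\phi\rangle_1$ are finite. The Gaussian mean is therefore the masked mean minus $\frac12w(w-1)\varepsilon^2\,\mathbb E[\phi_1\langle\phi\rangle_1]+O(\varepsilon^3)$. Finally,
$$\mathbb E\phi_1^3=3\,\mathbb E\int_0^1\phi_t\,d\langle\phi\rangle_t=3\,\mathbb E[\phi_1\langle\phi\rangle_1].\qquad∎$$

**Proof of Theorem 4.** By Theorem 1, it suffices to treat normalized masked guidance. In continuous time, it reveals the bits in uniformly random order at times $\tau_1<\dots<\tau_d$. These times satisfy $\max_n|\tau_n-n/d|\to0$ in probability.

*The weak limit.* Let $Y_n$ be $d^{-1/2}$ times the sum of the first $n$ revealed bits. Let $F_{d,n}(y)$ be the mean of $F_d$ at $y$ plus $d^{-1/2}$ times a sum of $d-n$ fair signs. The next bit has conditional mean
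$$\tanh\Big(\frac{w(\tau_{n+1})}2\log\frac{F_{d,n+1}(Y_n+d^{-1/2})}{F_{d,n+1}(Y_n-d^{-1/2})}\Big).$$
The functions $F_d$ are uniformly bounded and Lipschitz. Apply the central limit theorem to them and to their difference quotients. Uniformly in $n$ and in bounded $Y_n$, the conditional mean equals
$$d^{-1/2}\Big[w(\tau_{n+1})\frac{a-Y_n}{\sigma^2+1-n/d}+o(1)\Big].$$
The martingale part of $Y$ converges to Brownian motion, and $w$ is Riemann integrable. Localization and Grönwall's inequality show that $Y_{\lfloor td\rfloor}$ converges in law to the solution of
$$dY=\frac{w(t)(a-Y)}{\sigma^2+1-t}\,dt+dB_t,\qquad Y(0)=0.$$
Define $R(t)=\exp\int_t^1\frac{w(s)}{\sigma^2+1-s}\,ds$. Then $Y(1)$ is Gaussian, with mean $a(1-1/R(0))$ and variance $\int_0^1R^{-2}$.

*Total variation.* Both $\nu$ and $p^{(\lambda)}$ are exchangeable, so their distance equals the distance between their laws of $S$. By the local central limit theorem, the law of $S$ under $p^{(\lambda)}$ is asymptotic in total variation to the lattice discretization of
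$$\mathcal N(a(1-\varrho),\varrho),\qquad\varrho=\frac{\sigma^2}{\sigma^2+\lambda}.$$

For $\nu$, replace the last $\delta d$ bits by fair signs. While $Y$ remains in a fixed compact set, their biases are $O(d^{-1/2})$. By Pinsker's inequality, the replacement costs $O(\sqrt\delta)$ plus the probability of leaving that set. After the replacement, the local central limit theorem and weak convergence give the lattice discretization of $Y(1-\delta)+\mathcal N(0,\delta)$, in total variation. Let $\delta\to0$ and then enlarge the compact set. This shows that the law of $S$ under $\nu$ is asymptotic to the discretization of $Y(1)$.

Since $a\ne0$, it follows that $\mathrm{TV}(\nu,p^{(\lambda)})\to0$ exactly when
$$\frac1{R(0)}=\int_0^1R^{-2}\,dt=\varrho.\tag{8}$$
Otherwise the distance has a positive limit.

*The two cases.* For the schedule in statement 1, $R(t)=1+\lambda(1-t)/\sigma^2$, and (8) holds.

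For a nonincreasing $w\ge1$, almost everywhere
$$-R'(t)=\frac{w(t)}{\sigma^2}\exp\int_t^1\frac{w(s)-1}{\sigma^2+1-s}\,ds.$$
This function is nonincreasing, and it is nonconstant unless $w=1$ almost everywhere. So $R$ is convex and lies strictly below its chord $\bar R$ on $(0,1)$. Using $R(1)=1$,
$$\int_0^1R^{-2}\,dt>\int_0^1\bar R^{-2}\,dt=\frac1{R(0)}.$$
Hence (8) fails for every $\lambda$. The right side is the limiting variance of the tilted distribution with the same limiting mean, which proves statement 2. ∎
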